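# A SHORT PROOF OF CONVERGENCE OF THE MM ALGORITHM FOR GENERALIZED FERMAT–TORRICELLI PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Nam, An, Rector, and Sun for the majorization-minimization (MM) algorithm. The problem is to minimize a sum of generalized distances to closed convex targets, one of them bounded, over a closed convex set disjoint from the targets. Evaluating the majorant at two points symmetric about the current iterate gives an inequality that forces the objective values to converge to the optimal value. This requires only that the set generating the distance be normally round, and it uses no derivatives, optimality conditions, or continuity of projections. Under the remaining assumptions of the original theorem (normal smoothness, strictly convex targets, and a noncollinearity condition), the iterates converge to the unique solution.

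**Key words.** MM principle, generalized Fermat–Torricelli problem, support function, strict convexity

**AMS subject classifications.** 90C25, 90B85, 65K05

## 1. Introduction.

Fermat asked for a point whose total distance to three given points is as small as possible. In location science the given points are often replaced by regions, the new facility is subject to a constraint, and the cost of travel depends on the direction. Nam, An, Rector, and Sun [8] developed algorithms for the following model, which has all three features.

Let $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$. For a nonempty closed convex set $\Theta$, put

$$\sigma_F(u):=\max_{p\in F}\langle p,u\rangle,\qquad d_F(x;\Theta):=\inf_{w\in\Theta}\sigma_F(x-w).$$

Given a *constraint set* $\Omega$ and *target sets* $\Omega_1,\dots,\Omega_m$, all nonempty, closed, and convex, the *generalized Fermat–Torricelli problem* is

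$$\text{minimize } T(x):=\sum_{i=1}^m d_F(x;\Omega_i)\ \text{ subject to } x\in\Omega. \tag{1}$$

The MM algorithm replaces each target by a point of it nearest to the current iterate and solves the resulting problem for points. The main convergence result [8, Theorem 4.9] assumes that $F$ is normally smooth and round (Definition 2.1), that some target is bounded, that $\Omega$ meets no target, and that

$$\text{every line through two distinct points of }\Omega\text{ misses at least one target.} \tag{2}$$

It concludes that all subsequential limits of the iterates solve (1). If the targets are also strictly convex, it concludes that the iterates converge to the unique solution. We give a simpler proof of both conclusions, and obtain the first without normal smoothness or (2).

The proof in [8] establishes uniqueness and continuity of projections, a subdifferential formula for $d_F$, and continuity and strict descent of the algorithm map. It then uses a result from [3] to get $\|x_{k+1}-x_k\|\to0$ and passes to the limit in an optimality condition. The shortest alternatives known to us use general convergence theory. One can apply the theorem of Razaviyayn, Hong, and Luo [10, Theorem 1], after proving that the majorant depends continuously on the iterate and has the same directional derivatives there as $T$. One can also view the method as two-block minimization, as studied by Grippo and Sciandrone [4], and pass to the limit in both blocks. Each route needs the differentiability of $\sigma_F$ away from the origin, a subsequence argument, and first-order conditions at the limit. The estimates of function values in [1, 5, 7] do not cover the theorem, since they assume Lipschitz gradients. The gradient of $\sigma_F$ need not be locally Lipschitz even away from the origin, as the $\ell_p$-norms with $1<p<2$ show.

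Our proof replaces the subsequence argument, the first-order conditions, and the verification of continuity and tangency by the single inequality (6). The idea is to evaluate the majorant at a small step toward a solution and at the opposite step. The first value is bounded below by the definition of the algorithm, and the second by the convexity of $T$. Their sum is bounded above by an estimate for $\sigma_F$ that we prove directly from roundness.

Several ingredients come from earlier work. Testing a majorant on the segment toward a solution is a technique of Nesterov [9], applied to MM algorithms by Mairal [7, Proposition 2.2]. Opposite steps are used to prove tangency for differentiable objectives in [10, Proposition 1], and [5, Proposition 4.1] transfers smoothness from majorants to a convex objective. Lemma 2.2(i) adapts the classical duality between uniform convexity and uniform smoothness; see [6]. The uniqueness argument is a condensed form of those of Chi and Lange [2, Proposition 6.1] and of [8, Remark 3.4 and Proposition 4.5]. None of these results is assumed below.

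Section 2 recalls the algorithm and proves one lemma on $\sigma_F$. Section 3 proves the theorem. Section 4 gives two examples that are not needed for the proof.

We write $\|\cdot\|$ for the Euclidean norm, $\|F\|:=\max_{p\in F}\|p\|$, and

$$N(p;F):=\{u\in\mathbb R^n\mid \langle p,u\rangle=\sigma_F(u)\}$$

for the normal cone at $p\in F$. A *ray* is a set $\{\lambda a\mid\lambda\ge0\}$ with $a\ne0$. A convex set is *strictly convex* if the open segment between any two distinct points of it lies in its interior. The only theorem of convex analysis we use is the supporting hyperplane theorem [11, section 11], in the following form: a point $p\in F$ lies on the boundary $\operatorname{bd}F$ if and only if $N(p;F)\neq\{0\}$.

## 2. The MM algorithm and two inequalities for support functions.

The function $\sigma_F$ is subadditive and positively homogeneous, and $\gamma\|u\|\le\sigma_F(u)\le\|F\|\|u\|$ for some $\gamma>0$. Hence the infimum defining $d_F(x;\Theta)$ is attained. We denote the set of minimizers by $\pi_F(x;\Theta)$. For $a,b\in\Theta$ and $\lambda\in[0,1]$ we have

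$$d_F(x;\Theta)\le d_F(y;\Theta)+\sigma_F(x-y),$$

$$d_F(\lambda x+(1-\lambda)y;\Theta)\le\lambda\sigma_F(x-a)+(1-\lambda)\sigma_F(y-b).$$

Thus $d_F(\cdot;\Theta)$ and $T$ are continuous and convex on all of $\mathbb R^n$. If some target is bounded, the lower bound on $\sigma_F$ shows that $T$ has compact sublevel sets.

The following is Algorithm 3 of [8], with the subproblems solved exactly as in [8, Theorem 4.9].

> **Algorithm 1.**
>
> INITIALIZE: $x_0\in\Omega$.
>
> For $k=0,1,2,\dots$
>
> 1. Choose $y_{k,i}\in\pi_F(x_k;\Omega_i)$ for $i=1,\dots,m$.
> 2. Choose a minimizer $x_{k+1}$ over $\Omega$ of $\mathcal M_k(x):=\sum_{i=1}^m\sigma_F(x-y_{k,i})$.

A minimizer exists because $\mathcal M_k$ is continuous and coercive. By construction,

$$T\le\mathcal M_k\ \text{ on }\mathbb R^n,\qquad T(x_k)=\mathcal M_k(x_k),\qquad T(x_{k+1})\le\mathcal M_k(x)\ \text{ for all }x\in\Omega. \tag{3}$$

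**Definition 2.1** (see [8]). The set $F$ is *normally round* if distinct boundary points have distinct normal cones. It is *normally smooth* if the normal cone at each boundary point is a ray.

Each of these properties yields one inequality.

**Lemma 2.2.**

(i) *If $F$ is normally round, then for every $\varepsilon>0$ there is $\delta>0$ such that*

$$\sigma_F(u+h)+\sigma_F(u-h)\le2\sigma_F(u)+\varepsilon\|h\|\quad\text{whenever }\|h\|\le\delta\|u\|. \tag{4}$$

(ii) *If $F$ is normally smooth and $u,v$ do not lie on a common ray, then $\sigma_F(u+v)<\sigma_F(u)+\sigma_F(v)$.*

*Proof.* (i) Let $p,q\in F$ be distinct. Every point of the open segment between them has normal cone $N(p;F)\cap N(q;F)$. By roundness this cone must be $\{0\}$, so the open segment lies in $\operatorname{int}F$. Therefore the midpoints of the pairs $p,q\in F$ with $\|p-q\|\ge\varepsilon$ form a compact, possibly empty, subset of $\operatorname{int}F$. Choose $r>0$ so that $F$ contains the closed ball of radius $r$ about each of these midpoints, and put $\delta:=r/\|F\|$.

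Given $u,h$ with $\|h\|\le\delta\|u\|$, choose $p,q\in F$ attaining the maxima that define $\sigma_F(u+h)$ and $\sigma_F(u-h)$. Then

$$\sigma_F(u+h)+\sigma_F(u-h)=\langle p+q,u\rangle+\langle p-q,h\rangle.$$

If $\|p-q\|<\varepsilon$, this gives (4) at once. Otherwise $\langle p+q,u\rangle\le2\sigma_F(u)-2r\|u\|$ by the choice of $r$, while $\langle p-q,h\rangle\le2\|F\|\|h\|\le2r\|u\|$. Again (4) follows.

(ii) Suppose that equality holds, and choose $p\in F$ with $\langle p,u+v\rangle=\sigma_F(u+v)$. Then $\langle p,u\rangle=\sigma_F(u)$ and $\langle p,v\rangle=\sigma_F(v)$, so $u,v\in N(p;F)$. This cone is $\{0\}$ or a ray, a contradiction. ∎

## 3. Convergence for generalized Fermat–Torricelli problems involving sets.

We can now prove the theorem, allowing arbitrary choices in both steps of the algorithm.

**Theorem 3.1.** *In problem* (1), *let $F$ be normally round, let some target be bounded, and let $\Omega\cap\Omega_i=\emptyset$ for all $i$. Let $\{x_k\}$ be any sequence generated by Algorithm* 1.

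(i) *The sequence is bounded, $T(x_k)$ converges to the optimal value, and every subsequential limit of $\{x_k\}$ solves* (1).

(ii) *If, in addition, $F$ is normally smooth, the targets are strictly convex, and* (2) *holds, then* (1) *has exactly one solution and $\{x_k\}$ converges to it.*

*Proof.* (i) By (3), the nonnegative sequence $T(x_k)$ is nonincreasing. Let $V$ be its limit. The iterates lie in the compact set

$$K:=\{x\in\Omega\mid T(x)\le T(x_0)\},$$

and a minimizer $z$ of $T$ on $K$ solves (1). Let $D$ be the diameter of $K$, and let $\rho$ be the Euclidean distance from $K$ to $\bigcup_i\Omega_i$. This union is closed and disjoint from $K$, so $\rho>0$.

Let $t\in(0,1]$ and $h_k:=t(z-x_k)$. Then $x_k+h_k\in\Omega$ and $x_k=\frac1{1+t}(x_k-h_k)+\frac t{1+t}z$. By (3) and the convexity of $T$ on $\mathbb R^n$,

$$\begin{aligned}
T(x_{k+1})&\le\mathcal M_k(x_k+h_k),\\
(1+t)T(x_k)-tT(z)\le T(x_k-h_k)&\le\mathcal M_k(x_k-h_k).
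\end{aligned} \tag{5}$$

The second line does not require $x_k-h_k\in\Omega$. Adding the two lines and subtracting $2T(x_k)=2\mathcal M_k(x_k)$ gives

$$T(x_{k+1})-T(x_k)+t\,[T(x_k)-T(z)]\le\mathcal M_k(x_k+h_k)+\mathcal M_k(x_k-h_k)-2\mathcal M_k(x_k). \tag{6}$$

Given $\varepsilon>0$, take $\delta$ from Lemma 2.2(i) and fix $t\in(0,1]$ with $tD\le\delta\rho$. Then $\|h_k\|\le tD\le\delta\|x_k-y_{k,i}\|$ for all $k$ and $i$. By (4), the right side of (6) is at most $m\varepsilon tD$. Letting $k\to\infty$ and dividing by $t$, we obtain

$$0\le V-T(z)\le m\varepsilon D.$$

Since $\varepsilon$ is arbitrary, $V=T(z)$. Every subsequential limit lies in $\Omega$ and has value $V$ by continuity, so it solves (1).

(ii) Suppose that $x\ne y$ are solutions, and let $s:=(x+y)/2$. By (2), the line through $x$ and $y$ misses some $\Omega_j$. Choose $a\in\pi_F(x;\Omega_j)$ and $b\in\pi_F(y;\Omega_j)$, and put $c:=(a+b)/2\in\Omega_j$. Then

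$$2d_F(s;\Omega_j)\le2\sigma_F(s-c)\le\sigma_F(x-a)+\sigma_F(y-b)=d_F(x;\Omega_j)+d_F(y;\Omega_j).$$

If $a\neq b$, then $c\in\operatorname{int}\Omega_j$, so $c+\tau(s-c)\in\Omega_j$ for some $\tau\in(0,1)$. Hence $d_F(s;\Omega_j)\le(1-\tau)\sigma_F(s-c)$, and the first inequality is strict because $s\ne c$. If $a=b$, then $x-a$ and $y-b$ are linearly independent, since $a$ is not on the line. The second inequality is then strict by Lemma 2.2(ii).

The other summands of $T$ are convex, so in both cases $2T(s)<T(x)+T(y)$. This is impossible because $s\in\Omega$. Thus the solution is unique. By (i), it is the only subsequential limit of the bounded sequence $\{x_k\}$, which therefore converges to it. ∎

*Remark* 3.2. In [8] the iteration is written as $x_{k+1}=\psi(x_k)$, where $\psi$ performs the two steps of Algorithm 1. Theorem 3.1 covers every such sequence, so it contains [8, Theorem 4.9] in full.

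Although we did not need it, Lemma 2.2(ii) also shows that $\psi$ is single-valued when $F$ is normally smooth and (2) holds. If $a\neq b$ both belonged to $\pi_F(x;\Omega_i)$, then $x-a$ and $x-b$ would be distinct vectors with the same value of $\sigma_F$. They could not lie on a common ray, so $(a+b)/2$ would be strictly closer to $x$. Likewise, the line through two distinct minimizers of $\mathcal M_k$ on $\Omega$ would miss some $y_{k,j}$, and their midpoint would give a strictly smaller value.

## 4. Examples.

Inequality (6) also gives a rate when the second differences of $\sigma_F$ can be bounded explicitly. The first example recovers an estimate of the type found in [1, 5, 7].

*Example* 4.1. In the setting of Theorem 3.1(i), let $F$ be the Euclidean unit ball. For $u\ne0$, adding the two inequalities $2\|u\|\|u\pm h\|\le\|u\|^2+\|u\pm h\|^2$ gives

$$\|u+h\|+\|u-h\|-2\|u\|\le\frac{\|h\|^2}{\|u\|}.$$

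With $z,D,\rho$ as in the proof of the theorem, put $e_k:=T(x_k)-T(z)$ and $C:=mD^2/\rho$. Then (6) yields $e_{k+1}\le(1-t)e_k+Ct^2$ for all $t\in(0,1]$. Taking $t=2/(k+2)$ and using induction, we get

$$T(x_k)-T(z)\le\frac{4mD^2}{\rho\,(k+2)}\quad\text{for all }k\ge1.$$

The second example shows that roundness cannot be weakened in Theorem 3.1(i) when arbitrary choices are allowed in the algorithm. A failure for the $\ell_\infty$-norm appears in [8, Example 4.11].

*Example* 4.2. Suppose that $F$ is not normally round. Then there are distinct $p,q\in\operatorname{bd}F$ and a vector $u$ with $\langle p,u\rangle=\langle q,u\rangle=\sigma_F(u)=1$. It follows that $p$ and $q$ are linearly independent, so some $c$ satisfies $\langle p,c\rangle=1$ and $\langle q,c\rangle=0$. Take $m=1$ and the segments

$$\Omega:=[u,(u+c)/2],\qquad\Omega_1:=[0,c/2].$$

They are disjoint, since $\langle q,\cdot\rangle$ vanishes on $\Omega_1$ and is at least $1/2$ on $\Omega$. For $w\in\Omega_1$ and $x\in\Omega$,

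$$\sigma_F(u-w)\ge\langle q,u-w\rangle=1,\qquad\sigma_F(x)\ge\langle p,x\rangle=1.$$

Thus $x_k=u$ and $y_{k,1}=0$ are admissible choices for all $k$. However, $T(u)=1$ while $T((u+c)/2)\le\sigma_F(u/2)=1/2$, so $u$ does not solve (1).

## REFERENCES

Where an arXiv identifier is given, statement numbers refer to that version.

[1] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., 25 (2015), pp. 185–209.

[2] E. C. Chi and K. Lange, *A look at the generalized Heron problem through the lens of majorization-minimization*, Amer. Math. Monthly, 121 (2014), pp. 95–108; arXiv:1203.0578.

[3] E. C. Chi, H. Zhou, and K. Lange, *Distance majorization and its applications*, Math. Program., 146 (2014), pp. 409–436.

[4] L. Grippo and M. Sciandrone, *On the convergence of the block nonlinear Gauss–Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

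[5] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, *Iteration complexity analysis of block coordinate descent methods*, Math. Program., 163 (2017), pp. 85–114; arXiv:1310.6957.

[6] J. Lindenstrauss, *On the modulus of smoothness and divergent series in Banach spaces*, Michigan Math. J., 10 (1963), pp. 241–252.

[7] J. Mairal, *Optimization with first-order surrogate functions*, in Proceedings of the 30th International Conference on Machine Learning, 2013; arXiv:1305.3120.

[8] N. M. Nam, N. T. An, R. B. Rector, and J. Sun, *Nonsmooth algorithms and Nesterov's smoothing technique for generalized Fermat–Torricelli problems*, SIAM J. Optim., 24 (2014), pp. 1815–1839.

[9] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013), pp. 125–161.

[10] M. Razaviyayn, M. Hong, and Z.-Q. Luo, *A unified convergence analysis of block successive minimization methods for nonsmooth optimization*, SIAM J. Optim., 23 (2013), pp. 1126–1153; arXiv:1209.2385.

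[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
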